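\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fp}{\mathcal{E}_{\mathrm{fp}}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Full Quantization by Annealing a Piecewise-Affine Regularizer:\\ The Optimal Scaling Law in Parameters, Data and Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

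\begin{document}
\maketitle

\begin{abstract}
How many bits per weight does a model need to predict as well as a full-precision model of the same size? We answer this question in the standard linear model of neural scaling laws, where the covariance and the signal decay with exponents $\alpha$ and $\beta$.
First, for any twice continuously differentiable loss, we show that annealing a piecewise-affine regularizer (PAR) together with a negative weight decay quantizes every coordinate. We determine the worst-case cost exactly in terms of principal submatrices of the Hessian.
Second, with $d$ parameters, $n$ samples and a uniform $b$-bit grid, this method attains in polynomial time the excess risk
\[
d^{-(\beta-1)}+n^{-(\beta-1)/\beta}+(4^b d^2)^{-(\beta-1)/\alpha},
\]
up to constants and a logarithm in the last term. Under a standard lattice assumption, no polynomial-time learner improves any of the exponents. Thus one bit matches full precision when $\alpha<2$, while about $(\alpha/2-1)\log_2 d$ bits are needed when $\alpha>2$. The transition is computational: nearly optimal one-bit models exist for every $\alpha$.
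Third, learning the quantization levels gets around this barrier. For any fixed fraction of the full-precision exponent, $\log_2\alpha+O(1)$ bits are then necessary and sufficient.
\end{abstract}

\section{Introduction}
Training a model with low-precision weights means solving
\begin{equation}\label{eq:problem}
\min_{x\in\cQ^d} f(x),
\end{equation}
where $f$ is a training loss and $\cQ$ is a set of $2^b$ numbers. Three questions arise whenever this is done.
\begin{itemize}
\item \textbf{Optimization.} Problem~\eqref{eq:problem} is NP-hard. What can a continuous method guarantee if every weight must end on the grid?
\item \textbf{Bit-width.} Experiments suggest joint scaling laws in model size, data size and precision \cite{kumar}. What is the best law that an efficient algorithm can achieve?
\item \textbf{Number format.} How much is gained by learning $\cQ$ instead of using equally spaced levels?
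\end{itemize}

A piecewise-affine regularizer (PAR) with breakpoints in $\cQ$ turns \eqref{eq:problem} into a continuous problem \cite{proxquant,parq}. For generalized linear models with $n$ samples, Ma and Xiao \cite{maxiao} show that its critical points have at most $n$ unquantized coordinates. They also match the risk bound of ridge regression using on the order of $\log d$ bits per quantized weight, and they ask about learnable levels and stochastic gradients. Their quantization bound is empty when $n\ge d$, the usual regime of large-scale training.

Related guarantees concern the rounding of a trained model. DiscQuant \cite{discquant} rounds all but $O(n)$ weights, and Sao et al.\ \cite{sao} round all weights of a quadratic loss at a cost proportional to its rank. The QuIP analysis \cite{quip} of GPTQ \cite{gptq} exploits spectral decay. It applies to quadratic losses on an unbounded grid, and its finite-grid variant loses logarithmic factors. Concave penalties that force integrality are classical \cite{ragh}, and AdaRound \cite{adaround} anneals one as a heuristic.

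The theory of scaling laws has largely been developed for sketched linear regression with a power-law spectrum \cite{lin}. Precision has been studied for SGD with stochastic rounding \cite{zhang,wang}, and for the untrained layers of random feature models \cite{akhtiamov}. These works analyze particular procedures. To our knowledge, the best risk achievable with $b$-bit weights has not been determined.

We determine it, up to subpolynomial factors. Our contributions are as follows.
\begin{itemize}
\item \textbf{Quantization guarantees.} For any $C^2$ loss, convex or not, PAR annealing reaches $\cQ^d$ at a cost arbitrarily close to $q^2\Gamma/8$ or less. Here $q$ is the grid gap and $\Gamma$ is a curvature quantity that can be far smaller than the trace of the Hessian. The bound is sharp and does not involve $n$ (Theorem~\ref{thm:anneal}).
\item \textbf{Optimization method.} The bound is attained in polynomial time from inexact derivatives, and in particular from stochastic gradients (Theorem~\ref{thm:alg}).
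\item \textbf{The optimal scaling law.} Our main result is the three-term law in the abstract, with a matching lower bound for all polynomial-time learners. The last term disappears if computation is unlimited (Theorem~\ref{thm:main}).
\item \textbf{Learned levels.} Where uniform grids need order $\log d$ bits, a learned codebook needs a constant number, which we determine up to an additive constant (Theorem~\ref{thm:learned}).
\end{itemize}
The computational lower bounds assume that continuous learning with errors is hard \cite{brst}. They build on the hardness of finding bounded integer vectors that a Gaussian matrix nearly annihilates \cite{vv,brvv}. All other results are unconditional.

Section~\ref{sec:par} proves the quantization guarantee and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:stat} contains the scaling laws. An existence lemma is deferred to the appendix.

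\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean or operator norm, $\norm{v}_H^2=v^\top Hv$, and $[s]_+=\max\{s,0\}$. The principal submatrix of $H$ indexed by $S$ is $H_{SS}$. For a matrix or vector $W$, $W_{\le k}$ denotes its first $k$ rows and $W_{>k}$ the rest. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants.

\section{PAR annealing and quantization guarantees}\label{sec:par}
Let $\cQ=\{q_0<\dots<q_m\}$ have largest gap $q$, and let $f$ be $C^2$ on $K=[q_0,q_m]^d$. Let $\Psi$ be the convex PAR that interpolates $s^2/2$ at the points of $\cQ$, summed over coordinates. Ma and Xiao \cite{maxiao} use it to imitate the ridge penalty. We subtract the ridge penalty from it and consider
\[
F_\lambda(x)=f(x)+\lambda V(x),\qquad V(x)=\Psi(x)-\tfrac12\norm{x}^2 .
\]
A coordinate $x_i\in[q_j,q_{j+1}]$ contributes $\frac12(x_i-q_j)(q_{j+1}-x_i)$ to $V$. With $S(x)=\{i:x_i\notin\cQ\}$, this gives
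\begin{equation}\label{eq:V}
0\le V(x)\le \frac{q^2}{8}\,|S(x)|.
\end{equation}

\subsection{Optimality conditions}
In the coordinates of $S(x)$, the function $V$ is locally quadratic with Hessian $-I$. Every local minimizer of $F_\lambda$ on $K$ therefore satisfies
\begin{equation}\label{eq:so}
\nabla^2f(x)_{SS}\succeq\lambda I,\qquad S=S(x),
\end{equation}
a condition that is vacuous when $S$ is empty. For a symmetric $d\times d$ matrix $H$, define
\[
\mu_k(H)=\max_{|S|=k}\,[\lambda_{\min}(H_{SS})]_+,\qquad \Gamma(H)=\sum_{k=1}^d\mu_k(H).
\]
For a loss, put $\mu_k(f)=\max_{x\in K}\mu_k(\nabla^2f(x))$ and $\Gamma(f)=\sum_k\mu_k(f)$. By eigenvalue interlacing, $\mu_k$ is nonincreasing in $k$. Hence \eqref{eq:so} implies
\begin{equation}\label{eq:count}
|S(x)|\le\#\{k:\mu_k(f)\ge\lambda\}.
\end{equation}

\subsection{Quantization guarantee}
\begin{theorem}[Full quantization by annealing]\label{thm:anneal}
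Let $x^0\in K$ and $0=\lambda_0<\lambda_1<\dots<\lambda_T$ with $\lambda_T>\mu_1(f)$. For $t\ge1$, let $x^t\in K$ be any point that satisfies \eqref{eq:so} with $\lambda=\lambda_t$ and has $F_{\lambda_t}(x^t)\le F_{\lambda_t}(x^{t-1})$. Then $x^T\in\cQ^d$ and
\[
f(x^T)\le f(x^0)+\frac{q^2}{8}\sum_{k=1}^d\min\{\lambda_t:\lambda_t>\mu_k(f)\}.
\]
The sum is at most $\Gamma(f)+d\delta$ if $\lambda_t=t\delta$, and at most $2\Gamma(f)+d\delta$ if $\lambda_t=2^{t-1}\delta$ for $t\ge1$.
\end{theorem}

We note three features of this result.
\begin{itemize}
\item \textbf{Local search suffices.} Each stage may stop at any local minimizer that is no worse than its warm start. The grid may have only two points.
\item \textbf{The constant is exact.} Given $m_1\ge\dots\ge m_d\ge0$, take $\cQ=\{0,q\}$ and $f(x)=\frac12\sum_im_i(x_i-q/2)^2$. Then $\mu_k(f)=m_k$, and $f$ exceeds its minimum by $q^2\Gamma(f)/8$ at every grid point.
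\item \textbf{The bound is nearly tight for each Hessian.} Given a nonzero $H\succeq0$, choose $k$ to maximize $k\mu_k(H)$, let $S$ attain $\mu_k(H)$, and put $w=\frac q2\mathbf 1_S$. Take $\cQ=\{0,q\}$ and $f(x)=\frac12\norm{x-w}_H^2+C\sum_{i\notin S}x_i$ with $C$ large. Then $f(w)=0$, while every grid point has
\[
f\ge \frac{q^2}{8}\,k\mu_k(H)\ge \frac{q^2\,\Gamma(H)}{8(1+\log d)}.
\]
This is the spectral lower bound of discrepancy theory \cite{ntz,larsen}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:anneal}]
Inequality \eqref{eq:count} holds for $(x^t,\lambda_t)$ when $t\ge1$, and trivially when $t=0$. At $t=T$ it shows that $S(x^T)$ is empty. By the descent condition and \eqref{eq:V},
\[
F_{\lambda_{t+1}}(x^{t+1})-F_{\lambda_t}(x^t)\le(\lambda_{t+1}-\lambda_t)V(x^t)\le\frac{q^2}{8}\sum_{k=1}^d(\lambda_{t+1}-\lambda_t)\,\mathbf 1\{\lambda_t\le\mu_k(f)\}.
\]
Sum over $0\le t<T$. The left side telescopes to $f(x^T)-f(x^0)$. For each $k$, the increments on the right add up to the first $\lambda_t$ that exceeds $\mu_k(f)$.
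\end{proof}

The next lemma makes $\Gamma$ easy to estimate.

\begin{lemma}\label{lem:gamma}
\begin{enumerate}
\item[(a)] If $H\preceq cH'+\tau I$ with $c,\tau\ge0$, then $\Gamma(H)\le c\,\Gamma(H')+d\tau$.
\item[(b)] If $H\succeq0$, then $\Gamma(H)\le\min\{\tr H,\ \rank(H)\max_iH_{ii}\}$.
\item[(c)] If $H=W^\top W$, then $\mu_k(H)\le2\max_i\sum_{j>k/2}W_{ji}^2$. Hence $\Gamma(H)\le2\sum_j(2j-1)\max_iW_{ji}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from monotonicity of $\lambda_{\min}$. For (b), $\mu_k(H)$ is at most the $k$-th largest diagonal entry, and it vanishes for $k>\rank(H)$. For (c), fix $S$ with $|S|=k$. The vectors supported on $S$ and annihilated by the first $\lfloor k/2\rfloor$ rows of $W$ form a space of dimension at least $k/2$. On this space the form $\norm{Wv}^2$ has trace at most $\sum_{i\in S}\sum_{j>k/2}W_{ji}^2$. Dividing by the dimension bounds $\lambda_{\min}(H_{SS})$. Finally, $j>k/2$ holds for at most $2j-1$ values of $k$.
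\end{proof}

Part (b) recovers bounds of the kind known for independent rounding and for low rank \cite{sao}. If $H$ has eigenvalues $\sigma_1\ge\sigma_2\ge\dots\ge0$ and unit eigenvectors with entries bounded by $\nu/\sqrt d$, part (c) gives
\[
\Gamma(H)\le\frac{2\nu^2}{d}\sum_{i,j}\min\{\sigma_i,\sigma_j\}\le\frac{2\nu^2}{d}(\tr H^{1/2})^2.
\]
Up to a constant, the unbounded-grid guarantee of \cite{quip} therefore holds on every finite grid, including a one-bit grid.

\paragraph{Deep networks.}
Consider a feedforward network with $C^2$ activations, a $C^2$ loss and no weight sharing. For a neuron $u$, let $\kappa_u\ge0$ be an upper bound on the second derivative of the per-sample loss in the preactivation of $u$, over all training samples and all weights in $K$.

\begin{corollary}
For any $x^0\in K$ and $\varepsilon>0$, annealing one neuron at a time, from input to output, gives $\hx\in\cQ^d$ with
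\[
f(\hx)\le f(x^0)+\frac{q^2}{8}\sum_u\kappa_u\Gamma(\Sigma_u)+\varepsilon .
\]
Here $\Sigma_u$ is the empirical second moment matrix of the inputs to $u$ in the quantized network.
\end{corollary}
\begin{proof}
When $u$ is processed, its inputs are already final. The Hessian of $f$ in its incoming weights is then at most $\kappa_u\Sigma_u$. Apply Theorem~\ref{thm:anneal} with $\lambda_t=t\delta$ for a small $\delta$, and add the increases in $f$.
\end{proof}

\section{Optimization algorithm}\label{sec:alg}
The algorithm below chooses the schedule itself and does not need to know the numbers $\mu_k(f)$. It moves along directions of low curvature and freezes coordinates that reach the grid. Steps of this kind are familiar from discrepancy minimization \cite{beckfiala,larsen,pesenti} and from Hessian descent for spin glasses \cite{subag}.

Suppose that $\nabla^2f$ is $M$-Lipschitz. Fix $\delta>0$ and put $h=\min\{q,3\delta/(4M)\}$. Start from $x=x^0$ and $\lambda=0$, and repeat the following while $S=S(x)$ is nonempty.
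\begin{enumerate}
\item Find a unit vector $v$ supported on $S$ and a number $\nu$ such that
\[
v^\top\nabla^2f(x)v\le\nu\le\lambda_{\min}(\nabla^2f(x)_{SS})+\delta/2 .
\]
\item Replace $\lambda$ by $\max\{\lambda,\nu+\delta/2\}$.
\item Choose the sign of $v$ so that the derivative of $F_\lambda$ along $v$ is at most $\delta h/16$.
\item Move along $v$ for a distance $h$, stopping early if a coordinate in $S$ reaches $\cQ$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Put $\Delta=\frac{q^2}{8}(\Gamma(f)+2d\delta)$. The algorithm stops after at most
\[
d+\frac{16\,(f(x^0)-\min_Kf+\Delta)}{\delta h^2}
\]
iterations. Its output $\hx\in\cQ^d$ rounds each coordinate of $x^0$ to an adjacent level and satisfies $f(\hx)\le f(x^0)+\Delta$. If $f$ is quadratic, one may take $\delta=0$, require a nonpositive derivative in Step~3, and always move until a coordinate reaches $\cQ$. Then $d$ iterations suffice.
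\end{theorem}

Steps 1 and 3 only need the Hessian to accuracy $\delta/4$ and the gradient to accuracy $\delta h/16$. Both can be obtained, with high probability, by averaging and differencing polynomially many unbiased stochastic gradients of bounded variance.

\begin{proof}
The set $S$ never grows, so $\lambda\le\mu_{|S|}(f)+\delta$ in every iteration. By \eqref{eq:V}, raising $\lambda$ by $r$ raises $F_\lambda(x)$ by at most $rq^2|S|/8$. The increments made while $|S|\ge k$ total at most $\mu_k(f)+\delta$. Summing over $k$, Step~2 contributes at most $\frac{q^2}{8}(\Gamma(f)+d\delta)$ in all.

During a move of length $s\le h$, the function $V$ is quadratic with second derivative $-1$. Taylor's theorem gives
\[
F_\lambda(x+sv)-F_\lambda(x)\le\frac{\delta hs}{16}-\frac{\delta s^2}{4}+\frac{Ms^3}{6}\le\frac{\delta hs}{16}-\frac{\delta s^2}{8}.
\]
A full move lowers $F_\lambda$ by at least $\delta h^2/16$. There are at most $d$ shorter moves, and each raises $F_\lambda$ by at most $\delta h^2/128$. Thus all increases together are at most $\Delta$. Both claims follow because $F_\lambda\ge f\ge\min_Kf$. In the quadratic case, $F_\lambda$ is concave and nonincreasing along each move, and each move shrinks $S$.
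\end{proof}

Below we use only quadratic losses and take $\delta=0$. In finite precision, an inverse-polynomial $\delta$ gives the same bounds in polynomial time.

\section{Statistical guarantees for linear regression}\label{sec:stat}

\paragraph{Data model.}
We use the sketched regression model of \cite{lin} with a Gaussian prior. Fix $\alpha>1$ and $1<\beta<\alpha+1$. Let $\Xi\in\R^{p\times d}$ have i.i.d.\ $\cN(0,1)$ entries, and independently draw $\theta_j\sim\cN(0,j^{\alpha-\beta})$ for $j\le p$. Put
\[
\Lambda=\operatorname{diag}(j^{-\alpha})_{j\le p},\qquad G=\Lambda^{1/2}\Xi,\qquad \phi=\Lambda^{1/2}\theta .
\]
The learner observes the design $A=ZG$ and the responses $y=Z\phi+\xi$, where $Z\in\R^{n\times p}$ and $\xi\in\R^n$ are independent and standard Gaussian. The training loss and the excess risk are
\[
f(x)=\frac1{2n}\norm{Ax-y}^2,\qquad \cE(x)=\norm{Gx-\phi}^2 .
\]
The case $\beta=\alpha$ is an isotropic prior.

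We let $d\to\infty$. The integers $n$, $p$ and $b\ge1$ are efficiently computable functions of $d$, with $n\ge d^{c}$, $p\ge2d$ and $n,p,2^b\le d^{C}$ for some constants $c,C>0$. Hidden constants may depend on $\alpha,\beta,c,C$ and on the number of scales $L$ introduced next. ``With high probability'' means with probability $1-o(1)$. We write
\[
\hH=\frac{A^\top A}{n},\qquad \fp=d^{-(\beta-1)}+n^{-(\beta-1)/\beta},\qquad D=\frac{2^bd}{\sqrt{\log d}} .
\]

\paragraph{Number formats.}
Let $\cX(b,L)$ consist of the vectors with entries
\[
x_i=c_{\ell(i)}z_i,\qquad z_i\in\Z,\quad |z_i|\le2^b,\quad \ell(i)\in\{1,\dots,L\}.
\]
The learner chooses and reports the scales $c_1,\dots,c_L>0$, the assignment $\ell$ and the integers $z_i$. The class $\cX(b,1)$ contains the usual uniform $b$-bit grids with a learned step. The class $\cX(b,L)$ also covers $L$ group scales and every learned codebook with $L$ levels.

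\paragraph{Computational model.}
The lower bounds for efficient learners use the following assumption.

\begin{assumption}[Continuous learning with errors]\label{ass:clwe}
Fix any positive integers $J$ and $J'$. Let $W\in\R^{m\times m^J}$ be standard Gaussian, let $s$ be a uniform unit vector in $\R^m$, and let $e\sim\cN(0,m^{-2J'}I)$. No randomized polynomial-time algorithm distinguishes, with constant advantage for all large $m$, the pair $(W,\ \sqrt m\,W^\top s+e\bmod1)$ from the pair $(W,u)$ with $u$ uniform modulo $1$ and independent of $W$.
\end{assumption}

Bruna, Regev, Song and Tang \cite{brst} proved that such a distinguisher would give a polynomial-time quantum algorithm for approximating worst-case lattice problems within polynomial factors. See \cite{gvv} for a reduction from ordinary learning with errors. As usual, real inputs are represented to polynomially many bits.

\subsection{Uniform grids}

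\paragraph{PAR formulation.}
With $C_0$ a large constant, set
\begin{equation}\label{eq:k}
k=\big\lfloor\min\{d/200,\ n^{1/\beta},\ D^{2/\alpha}\}\big\rfloor,\qquad \omega=k^{1-\beta},\qquad R=\frac{C_0k^{\alpha/2}\sqrt\omega}{d}.
\end{equation}
Let $\cQ$ consist of $2^b$ equally spaced points from $-R$ to $R$. Minimize $f$ over $[-R,R]^d$ to accuracy $\omega$ and call the result $x^0$. Then run the algorithm of Section~\ref{sec:alg} on $f$ from $x^0$ and call the output $\hx_{\mathrm{PAR}}$. This takes polynomial time and uses only $(A,y)$ and the two exponents.

\begin{theorem}[Optimal scaling law]\label{thm:main}
Fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] With high probability,
\[
\cE(\hx_{\mathrm{PAR}})\lesssim d^{-(\beta-1)}+n^{-(\beta-1)/\beta}+\Big(\frac{\log d}{4^bd^2}\Big)^{(\beta-1)/\alpha}.
\]
\item[(b)] Every estimator $\hx\in\R^d$ based on $(A,y,G)$ has $\cE(\hx)\gtrsim\fp$ with high probability.
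\item[(c)] Under Assumption~\ref{ass:clwe}, no polynomial-time algorithm outputs, with probability at least $1/10$ for all large $d$, a point $\hx\in\cX(b,1)$ with
\[
\cE(\hx)\le d^{-\varepsilon}(4^bd^2)^{-(\beta-1)/\alpha}.
\]
This holds even if the algorithm is given $G$ and $\theta$.
\item[(d)] For a suitable $c_1>0$, any minimizer of $f$ over $\{\pm c_1\}^d$ has excess risk at most $d^{\varepsilon}\fp$ with high probability.
\end{enumerate}
\end{theorem}

\paragraph{One bit suffices when $\alpha<2$.}
The third term in (a) is then $o(d^{1-\beta})$ already for $b=1$. By (b), the one-bit PAR estimator is within a constant factor of the best full-precision estimator with the same features and data. At $\alpha=2$ it loses at most a power of $\log d$.

\paragraph{A computational transition at $\alpha=2$.}
Let $\alpha>2$ and $n\ge d^\beta$. Then $(\alpha/2-1)\log_2d+O(\log\log d)$ bits give risk $O(\fp)$. By (c), the coefficient $\alpha/2-1$ cannot be lowered for any efficient method on a uniform grid, whether it rounds after training or trains with quantization. By (d), one bit would give the full-precision exponent if computation were free.

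\paragraph{Precision limits the useful amount of data.}
For $\beta=\alpha$, the optimal efficient risk is
\[
\min\{n,\ d^\alpha,\ 4^bd^2\}^{-(\alpha-1)/\alpha}
\]
up to subpolynomial factors. Samples beyond about $4^bd^2$ do not improve the exponent. The trace bound for independent rounding would give only $4^bd$ in place of $4^bd^2$.

\medskip
We prepare the proof with two lemmas. Put $\tau_r=d\,r^{-\alpha}$. Fix $L\ge1$ and a partition of the coordinates into $L$ groups of size at least $\lfloor d/L\rfloor$. In this subsection $L=1$.

\begin{lemma}\label{lem:gauss}
The following hold with high probability.
\begin{enumerate}
\item[(i)] $\norm{\Xi_{\le d}}^2\lesssim d$, $\norm{G}^2\lesssim d$, and $\norm{G_{>r}}^2\lesssim\tau_r$ for all $1\le r\le d$.
\item[(ii)] $\max_{i,j}\Xi_{ji}^2\lesssim\log d$ and $\Gamma(G^\top G)\lesssim d^{2-\alpha}+\log d$. Also $\norm{G_{>r}}_F^2\lesssim r\tau_r$ for all $r\ge\log d$.
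\item[(iii)] For every group, every $r\le d/(200L)$ and every $u\in\R^r$, some $x$ supported on that group satisfies $\Xi_{\le r}x=u$ and $\norm{x}_\infty\le4L\norm u/d$.
\item[(iv)] For any given sequence $k\to\infty$ with $k\le d$, we have $\norm{\theta_{\le k}}^2\asymp k^{\alpha+1-\beta}$ and $\norm{\phi_{>k}}^2\asymp k^{1-\beta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use standard Gaussian inequalities; see \cite{lt}. If $X$ is standard Gaussian with $m$ columns and $B$ is fixed, Chevet's inequality and Gaussian concentration give
\begin{equation}\label{eq:chevet}
\norm{BX}\lesssim\norm B_F+\sqrt m\,\norm B\quad\text{with probability at least }1-e^{-m/2}.
\end{equation}
Since $\sum_{j>r}j^{-\alpha}\lesssim r^{1-\alpha}\le\tau_r$, a union bound proves (i).

For (ii), use chi-square tail bounds and a union bound over polynomially many events. They give the entrywise bound, and $\sum_{j\le r}\Xi_{ji}^2\lesssim r+\log d$ for all $i$ and $r$. Summing over dyadic blocks,
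\[
\sum_{j>r}G_{ji}^2\lesssim(r+1)^{1-\alpha}+(r+1)^{-\alpha}\log d\qquad\text{for all $i$ and all }r\ge0 .
\]
This gives the Frobenius bound, and Lemma~\ref{lem:gamma}(c) gives the bound on $\Gamma$.

Part (iii) is a Kashin representation \cite{kashin}. It suffices to treat the largest $r$. Let $X$ be the $r\times m$ block of $\Xi$ belonging to the group, so that $m\ge d/(2L)$ and $r\le m/100$. Symmetrization and contraction give
\[
\E\min_{\norm w=1}\norm{X^\top w}_1\ge m\sqrt{2/\pi}-2\sqrt{mr}\ge0.59\,m .
\]
The minimum is $\sqrt m$-Lipschitz in $X$, so it exceeds $m/2$ with high probability. The function $\norm{X^\top w}_1$ is the support function of $X[-1,1]^m$. This set therefore contains the ball of radius $m/2$.

In (iv), each quantity is a weighted sum of independent $\chi_1^2$ variables. Its mean has the stated order because $1<\beta<\alpha+1$ and $p\ge2k$. The largest weight is negligible compared with the mean, so Chebyshev's inequality applies.
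\end{proof}

\begin{lemma}\label{lem:oracle}
Let $\log d\le k\le\min\{d,n^{1/\beta}\}$ be deterministic, and let $x'\in\R^d$ depend only on $(G,\theta)$. With high probability, for all $v,x\in\R^d$,
\begin{gather}
\norm v_{\hH}^2+\tau_k\norm v^2\asymp\norm{Gv}^2+\tau_k\norm v^2,\label{eq:equiv}\\
\cE(x)\lesssim\cE(x')+[f(x)-f(x')]_++\tau_k\norm{x-x'}^2+k/n.\label{eq:oracle}
\end{gather}
\end{lemma}
\begin{proof}
Condition on $(G,\theta)$ satisfying Lemma~\ref{lem:gauss}. Write $A=Z_1G_{\le k}+Z_2G_{>k}$. Since $k=o(n)$, the singular values of $Z_1/\sqrt n$ lie in $[1/2,2]$ with high probability. By \eqref{eq:chevet} and Lemma~\ref{lem:gauss}(i)--(ii), $\norm{Z_2G_{>k}}^2\lesssim n\tau_k$. Together with $\norm{G_{>k}}^2\lesssim\tau_k$, this proves \eqref{eq:equiv}.

Let $v=x-x'$, and let $\rho^2$ be the left side of \eqref{eq:equiv}. We have
\[
f(x)-f(x')=\tfrac12\norm v_{\hH}^2+\tfrac1n\inner{Av}{Z(Gx'-\phi)}-\tfrac1n\inner{Av}{\xi}.
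\]
With high probability $\norm{Z(Gx'-\phi)}^2\le2n\cE(x')$, so the middle term is at most $\rho\sqrt{2\cE(x')}$ in absolute value. The vector $g=Z^\top\xi/\norm\xi$ is standard Gaussian. With high probability,
\[
\norm\xi\lesssim\sqrt n,\qquad \norm{g_{\le k}}\lesssim\sqrt k,\qquad \norm{G_{>k}^\top g_{>k}}\le\norm{G_{>k}}_F+\sqrt k\,\norm{G_{>k}}\lesssim\sqrt{k\tau_k}.
\]
Hence $|\inner{Av}\xi|/n=\norm\xi\,|\inner{Gv}g|/n\lesssim\rho\sqrt{k/n}$ for all $v$. It follows that
\[
\rho^2\lesssim[f(x)-f(x')]_++\tau_k\norm v^2+\rho\big(\sqrt{\cE(x')}+\sqrt{k/n}\big).
\]
Solve for $\rho$ and use $\cE(x)\le2\cE(x')+2\norm{Gv}^2\lesssim\cE(x')+\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By \eqref{eq:k}, $k/n\le\omega$, and every $x\in[-R,R]^d$ has $\tau_k\norm x^2\le C_0^2\omega$. For $C_0$ large, Lemma~\ref{lem:gauss}(iii)--(iv) gives $x'\in[-R,R]^d$ with $\Xi_{\le k}x'=\theta_{\le k}$. Then
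\[
\cE(x')=\norm{G_{>k}x'-\phi_{>k}}^2\lesssim\omega,\qquad f(x^0)\le f(x')+\omega .
\]
In particular, $\cE(x^0)\lesssim\omega$ by \eqref{eq:oracle}. Next, \eqref{eq:equiv} and Lemmas~\ref{lem:gamma}(a) and \ref{lem:gauss}(ii) give
\[
\Gamma(\hH)\lesssim\Gamma(G^\top G)+d\tau_k\lesssim\log d+d^2k^{-\alpha}.
\]
The grid gap satisfies $q\le4R/2^b$. By Theorem~\ref{thm:alg},
\[
f(\hx_{\mathrm{PAR}})-f(x^0)\le\frac{q^2}8\,\Gamma(\hH)\lesssim\omega\Big(\frac{k^\alpha}{D^2}+4^{-b}\Big)\lesssim\omega .
\]
Now \eqref{eq:oracle} gives $\cE(\hx_{\mathrm{PAR}})\lesssim\omega$, which is the stated bound.

(b) The vector $\phi_{\le2d}$ is independent of $G$ and has covariance at least $(2d)^{-\beta}I$. The range of $G_{\le2d}$ has codimension at least $d$. Hence $\min_x\cE(x)$ stochastically dominates $(2d)^{-\beta}\chi_d^2$, and with high probability
\begin{equation}\label{eq:approx}
\min_{x\in\R^d}\cE(x)\gtrsim d^{1-\beta}.
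\end{equation}
This suffices when $n>d^\beta$. Otherwise put $r=\lfloor n^{1/\beta}\rfloor$, and let $Z_1$ consist of the first $r$ columns of $Z$. Given $(G,Z,y,\phi_{>r})$, the vector $\phi_{\le r}$ is Gaussian with precision matrix $\operatorname{diag}(j^\beta)_{j\le r}+Z_1^\top Z_1$. This matrix is at most $5nI$ with high probability. On that event, Anderson's inequality shows that $\norm{G_{\le r}\hx-\phi_{\le r}}^2$ conditionally dominates $\chi_r^2/(5n)$. The latter has order $n^{-(\beta-1)/\beta}$.

(c) This is the case $L=1$ of Theorem~\ref{thm:learned}(b) below.

(d) Fix $0<\eta<\min\{1,\varepsilon/(\beta+1)\}$ and now set
\[
k=\lfloor\min\{d^{1-\eta},n^{1/\beta}\}\rfloor,\qquad\omega=k^{1-\beta},\qquad c_1=k^{\alpha/2}\sqrt\omega/d^{1-\eta}.
\]
Then $\norm{\theta_{\le k}/c_1}\lesssim d^{1-\eta}$. Conditionally on $\theta$, Lemma~\ref{lem:exist} in the appendix gives $x'\in\{\pm c_1\}^d$ with $\norm{\Xi_{\le k}x'-\theta_{\le k}}\le c_1d^{-\alpha}\le\sqrt\omega$. Every $x\in\{\pm c_1\}^d$ has $\tau_k\norm x^2=d^{2\eta}\omega$, so $\cE(x')\lesssim d^{2\eta}\omega$. By \eqref{eq:oracle}, a minimizer of $f$ over this set has excess risk $O(d^{2\eta}\omega)=O(d^{(\beta+1)\eta}\fp)$.
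\end{proof}

\subsection{Learned quantization levels}

\begin{theorem}[Several scales]\label{thm:learned}
Fix $L\ge1$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $\alpha>2$, a polynomial-time algorithm given $(A,y)$ outputs $\hx$ that lies on a symmetric uniform $b$-bit grid within each of the $L$ groups and satisfies, with high probability,
\[
\cE(\hx)\lesssim\fp+D^{-(\beta-1)\left(1-(1-2/\alpha)^L\right)} .
\]
\item[(b)] Let $\alpha>1$. Under Assumption~\ref{ass:clwe}, no polynomial-time algorithm outputs, with probability at least $1/10$ for all large $d$, a point $\hx\in\cX(b,L)$ with
\[
\cE(\hx)\le d^{-\varepsilon}(2^bd)^{-(\beta-1)\,2L/\alpha}.
\]
This holds even if the algorithm is given $G$ and $\theta$.
\end{enumerate}
\end{theorem}

\paragraph{Storage advantage.}
Let $\alpha>2$, $n\ge d^\beta$ and $0<\varepsilon<1$, and ask for risk $d^{-(1-\varepsilon)(\beta-1)}$. By (a) with $b=1$, a codebook with $2\lceil\frac\alpha2\log\frac1\varepsilon\rceil$ levels suffices. By (b), at least $(1-\varepsilon)\alpha/2$ levels are needed. The optimal index length for a single learned codebook is therefore $\log_2\alpha+O_\varepsilon(1)$ bits, independently of $d$. A uniform grid needs order $\log d$ bits whenever $(1-\varepsilon)\alpha>2$. Since the groups in (a) are fixed in advance, that model can also be stored as one sign per weight and $L$ scale factors.

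\medskip
In the construction, each group corrects the leading part of the previous group's error on a finer grid. Unequal scales are used for related purposes in \cite{brvv,watersic}.

\begin{proof}[Proof of Theorem~\ref{thm:learned}(a)]
For $1\le\ell\le L+1$, put $\gamma_\ell=1-(1-2/\alpha)^{L+1-\ell}$ and
\[
k=\big\lfloor\min\{d/(200L),\,n^{1/\beta},\,D^{\gamma_1}\}\big\rfloor,\qquad k_\ell=\min\{k,\lfloor D^{\gamma_\ell}\rfloor\},\qquad\omega=k^{1-\beta}.
\]
Then $k_1=k$ and $k_{L+1}=1$. We claim that
\begin{equation}\label{eq:rec}
k_\ell^\alpha\lesssim D^2k_{\ell+1}^{\alpha-2}.
\end{equation}
If $k_{\ell+1}=k$, this follows from $k\le D$. Otherwise it follows from $\alpha\gamma_\ell=2+(\alpha-2)\gamma_{\ell+1}$.

Let $w^1$ be the box-constrained least squares estimate $x^0$ for this value of $k$. The proof of Theorem~\ref{thm:main}(a) shows that $\cE(w^1)\lesssim\omega$ and $\tau_k\norm{w^1}^2\lesssim\omega$. Suppose inductively that $\tau_{k_\ell}\norm{w^\ell}^2\lesssim\omega$.

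\emph{Moving $w^\ell$ to group $\ell$.} Put $R_\ell=C_\ell k_\ell^{\alpha/2}\sqrt\omega/d$ with $C_\ell$ a large constant. We have $\norm{\Xi_{\le k_\ell}w^\ell}^2\lesssim d\norm{w^\ell}^2\lesssim k_\ell^\alpha\omega$. By Lemma~\ref{lem:gauss}(iii), some $u$ supported on group $\ell$ has $\norm u_\infty\le R_\ell$ and $\Xi_{\le k_\ell}(u-w^\ell)=0$. By \eqref{eq:equiv} and Lemma~\ref{lem:gauss}(i),
\[
\norm{u-w^\ell}_{\hH}^2\lesssim\tau_{k_\ell}\norm{u-w^\ell}^2\lesssim\omega .
\]
A convex quadratic program therefore finds $u^\ell$ supported on group $\ell$ with $\norm{u^\ell}_\infty\le R_\ell$ and $\norm{u^\ell-w^\ell}_{\hH}^2\lesssim\omega$.

\emph{Rounding.} Put $r=k_{\ell+1}$ and define the quadratic form
\[
\Phi(e)=\min_{w\in\R^d}\big\{\norm{e+w}_{\hH}^2+\tau_r\norm w^2\big\},
\]
which is computable from $A$. Lemma~\ref{lem:gauss}(iii) gives $w$ with $\Xi_{\le r}(e+w)=0$ and $\norm w^2\lesssim\norm{\Xi_{\le r}e}^2/d$. Substituting it and using \eqref{eq:equiv},
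\[
\Phi(e)\lesssim r^{-\alpha}\norm{\Xi_{\le r}e}^2+\norm{G_{>r}e}^2+\tau_k\norm e^2 .
\]
Since $\alpha>2$, Lemmas~\ref{lem:gamma} and \ref{lem:gauss}(ii) give
\[
\Gamma(\Phi)\lesssim\log d\sum_jj\max\{j,r\}^{-\alpha}+d\tau_k\lesssim r^{2-\alpha}\log d+d^2k^{-\alpha}.
\]
Restricting to a group cannot increase $\Gamma$. Apply Theorem~\ref{thm:alg} on group $\ell$ to the loss $\Phi(x-u^\ell)$, starting from $u^\ell$, with $2^b$ equally spaced levels from $-R_\ell$ to $R_\ell$. By \eqref{eq:rec}, the output $x^\ell$ satisfies
\[
\Phi(x^\ell-u^\ell)\lesssim4^{-b}R_\ell^2\,\Gamma(\Phi)\lesssim\omega\big(k_\ell^\alpha r^{2-\alpha}/D^2+1\big)\lesssim\omega .
\]
Let $w^{\ell+1}$ be the minimizer in the definition of $\Phi(x^\ell-u^\ell)$. Then $\tau_{k_{\ell+1}}\norm{w^{\ell+1}}^2\lesssim\omega$, which continues the induction. Moreover, $\norm{x^\ell+w^{\ell+1}-w^\ell}_{\hH}^2\lesssim\omega$.

\emph{Summing.} Put $\hx=\sum_{\ell=1}^Lx^\ell$. Since $\norm{\hH}\lesssim d=\tau_1$, we have $\norm{w^{L+1}}_{\hH}^2\lesssim\omega$. Telescoping gives $\norm{\hx-w^1}_{\hH}^2\lesssim\omega$. Also $\tau_k\norm{\hx-w^1}^2\lesssim\omega$, because $k_\ell\le k$. Now \eqref{eq:equiv} gives $\norm{G(\hx-w^1)}^2\lesssim\omega$, and so $\cE(\hx)\lesssim\omega$.
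\end{proof}

The lower bound plays two parts of the spectrum against each other. Fitting the weak directions forces a large scale. On that scale, the strong directions must then be fitted to very high accuracy. The test in Step~4 below is due to Bogdanov, Rosen, Vafa and Vaikuntanathan \cite{brvv}. Step~3 uses Diophantine approximation in the spirit of \cite{franktardos}.

\begin{proof}[Proof of Theorem~\ref{thm:learned}(b)]
Suppose that such an algorithm exists. Decreasing $\varepsilon$ if necessary, assume that $\eta=\alpha\varepsilon/(4(\beta-1))\le1$. Put
\[
B=2^b,\qquad k=\big\lceil d^{2\eta/\alpha}(Bd)^{2L/\alpha}\big\rceil,\qquad\omega=k^{1-\beta}.
\]
The assumed risk bound is $O(d^{-\varepsilon/2}\omega)=o(\omega)$. By \eqref{eq:approx}, this forces $k\le d$ for all large $d$. The estimates in Steps 1--3 hold on the event that the algorithm succeeds and Lemma~\ref{lem:gauss} holds. This event has probability at least $1/10-o(1)$.

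\emph{Step 1: the largest scale is large.} We have $\norm{G_{>k}\hx}\ge\norm{\phi_{>k}}-\sqrt{\cE(\hx)}\gtrsim\sqrt\omega$, so $\hx\ne0$. Discard the scales used by no nonzero weight, and let $c_1$ be the largest remaining scale. Then $\norm{G_{>k}\hx}\lesssim\sqrt{\tau_k}\sqrt d\,Bc_1$, and hence
\begin{equation}\label{eq:scale}
\sqrt\omega/c_1\lesssim Bd\,k^{-\alpha/2}\le(Bd)^{1-L}d^{-\eta}.
\end{equation}

\emph{Step 2: embedding the challenge.} Fix an integer $J\ge(2L+\alpha)/\eta$ and let $d=m^J$. Given a challenge $(W,u)$ as in Assumption~\ref{ass:clwe}, draw $\theta$ from its prior. Choose an orthogonal matrix $U$ of order $m+1$, depending only on $\theta$, whose last column is parallel to $\theta_{\le m+1}$. Set
\[
\Xi_{\le m+1}=U\begin{pmatrix}W\\ g^\top\end{pmatrix},
\]
where $g$ and the remaining rows of $\Xi$ are fresh standard Gaussians. Then $(\Xi,\theta)$ has the law prescribed by the data model. Generate $(A,y)$ and run the algorithm. The vector $W\hx$ consists of the first $m$ coordinates of $U^\top(\Xi_{\le m+1}\hx-\theta_{\le m+1})$. Therefore
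\begin{equation}\label{eq:small}
\norm{W\hx}\le(m+1)^{\alpha/2}\sqrt{\cE(\hx)}\lesssim m^{\alpha/2}\sqrt\omega .
\end{equation}

\emph{Step 3: passing to an integer vector.} Let $T=Bdm^2$. Apply Dirichlet's simultaneous approximation theorem to the at most $L-1$ ratios $c_\ell/c_1$ with $\ell\ne1$. It gives an integer $1\le N\le T^{L-1}$ and integers $0\le N_\ell\le N$ such that
\[
|Nc_\ell/c_1-N_\ell|\le1/T,\qquad N_1=N .
\]
Since $L$ is fixed, exhaustive search finds them in polynomial time. Put $v_i=N_{\ell(i)}z_i$, with $v_i=0$ when $z_i=0$. This integer vector is nonzero because some nonzero weight uses $c_1$. It satisfies $\norm v\le P:=\sqrt d\,BT^{L-1}$ and $\norm{v-N\hx/c_1}\le B\sqrt d/T$. Using $\norm W\lesssim\sqrt d$, \eqref{eq:scale} and \eqref{eq:small},
\[
\norm{Wv}\lesssim T^{L-1}m^{\alpha/2}(Bd)^{1-L}d^{-\eta}+Bd/T=m^{2L-2+\alpha/2}d^{-\eta}+m^{-2}\lesssim m^{-2}.
\]

\emph{Step 4: the test.} Call $v$ valid if $v\ne0$, $\norm v\le P$ and $\norm{Wv}\le1/m$. The construction never reads $u$. It therefore yields a valid $v$ with the same probability $\pi\ge1/10-o(1)$ under both hypotheses. Accept if $v$ is valid and $\inner vu$ is within $1/10$ of an integer.

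If $u$ is uniform, then $\inner vu$ is uniform modulo $1$, and we accept with probability $\pi/5$. Otherwise
\[
\inner vu\equiv\sqrt m\,\inner{Wv}s+\inner ve\pmod 1 .
\]
For valid $v$, the first term is at most $m^{-1/2}$ in absolute value. Since $P$ is polynomially bounded in $m$, we may fix $J'$ with $Pm^{-J'}\le1/m$. The noise $e$ is independent of $v$, so the second term has standard deviation at most $1/m$. We then accept with probability $\pi-o(1)$. The advantage is at least $0.08-o(1)$, which contradicts Assumption~\ref{ass:clwe}.
\end{proof}

\section{Conclusion and future directions}
PAR annealing turns any point in the range of the grid into a fully quantized one, at a cost governed by $\Gamma$. In power-law regression this achieves the best exponents available to an efficient learner on a uniform grid, under a standard lattice assumption. The spectral exponent decides whether one bit is enough. When it is not, a few learned levels recover almost all of the lost exponent. Three questions remain open.
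\begin{itemize}
\item \textbf{The exact exponent for several scales.} The two bounds in Theorem~\ref{thm:learned} agree for $L=1$, and to first order when $L\ll\alpha$. They differ otherwise. Closing the gap appears related to the gap between algorithms and lattice hardness left open in \cite{brvv}.
\item \textbf{Feature learning.} Theorems~\ref{thm:anneal} and \ref{thm:alg} apply to smooth deep networks, but the matching statistical bounds are proved only for the Gaussian linear model. It would be useful to bound $\Gamma$ for the full Hessian of a trained network.
\item \textbf{Practical optimizers.} We have not run experiments, and our algorithm computes eigenvectors. It is open whether ordinary SGD on $F_\lambda$ attains the same law in a few passes over the data.
\end{itemize}

\appendix
\section{Proof that accurate one-bit solutions exist}
The argument combines a second moment bound with concentration, a device due to Frieze \cite{frieze}.

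\begin{lemma}\label{lem:exist}
Fix $\eta\in(0,1)$ and $C>0$. Let $k\le d^{1-\eta}$, let $X\in\R^{k\times d}$ be standard Gaussian, and let $u\in\R^k$ be deterministic with $\norm u\lesssim d^{1-\eta}$. With high probability, some $z\in\{\pm1\}^d$ satisfies $\norm{Xz-u}\le d^{-C}$.
\end{lemma}
\begin{proof}
First consider a block $Y$ of $m\asymp d$ columns and a fixed target $w$ with $\norm w\le m$. Put $\rho(w)=\min_{z\in\{\pm1\}^m}\norm{Yz-w}$. We show that, uniformly in $w$,
\begin{equation}\label{eq:second}
\mathbb P\big(\rho(w)\le d^{-C}\big)\ge(1-o(1))\exp(-\norm w^4/m^3).
\end{equation}
Let $s=d^{-C-1}$, $v=m+s^2$ and $a=\norm w^2/v$. Write $\varphi_t$ for the density of $\cN(0,tI_k)$, and set
\[
N=2^{-m}\sum_z\varphi_{s^2}(Yz-w).
\]
Then $\E N=\varphi_v(w)$. Let $z,z'$ be independent uniform sign vectors, and put $\varrho=\inner z{z'}/m$ and $r=m\varrho/v$. The formula for the bivariate Gaussian density gives
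\[
\frac{\E N^2}{(\E N)^2}=\E\Big[(1-r^2)^{-k/2}\exp\Big(\frac{ar}{1+r}\Big)\Big].
\]
We have $r/(1+r)\le r$. Convexity in $\varrho^2\in[0,1]$ gives $-\log(1-r^2)\le\kappa\varrho^2$, where $\kappa=\log(v/s^2)=O(\log d)$. Also $\E e^{t\varrho}\le e^{t^2/(2m)}$ for all $t$. Averaging this over a Gaussian $t$ yields $\E e^{k\kappa\varrho^2}\le(1-2k\kappa/m)^{-1/2}=1+o(1)$. By Cauchy--Schwarz,
\[
\frac{\E N^2}{(\E N)^2}\le\big(\E e^{k\kappa\varrho^2}\big)^{1/2}\big(\E e^{2ar}\big)^{1/2}\le(1+o(1))\,e^{a^2/m}.
\]
By the Paley--Zygmund inequality, the event $N\ge\E N/m$ has at least the probability on the right of \eqref{eq:second}. On this event some $z$ has $\varphi_{s^2}(Yz-w)\ge\varphi_v(w)/m$. For large $d$, this implies
\[
\norm{Yz-w}^2\le s^2(k\kappa+a+2\log m)\le d^{-2C},
\]
which proves \eqref{eq:second}.

The quantity $\rho(w)$ is $\sqrt m$-Lipschitz in $Y$, so each of its tails about its mean is at most $e^{-t^2/(2m)}$. Comparing the lower tail with \eqref{eq:second} gives $\E\rho(w)\lesssim\norm w^2/d+\sqrt d$. The upper tail then gives, with high probability,
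\begin{equation}\label{eq:contract}
\rho(w)\lesssim\norm w^2/d+\sqrt{d\log d}.
\end{equation}

Now split the columns of $X$ into $J+1$ nearly equal blocks, where $J=\lceil\log_2(1/\eta)\rceil$. Process the blocks in order, choosing the signs of each to minimize the current residual. Each block is independent of the residual it receives. By \eqref{eq:contract}, a residual of norm $O(d^{1-\gamma})$ with $\gamma>0$ becomes one of norm $O(d^{1-\min\{2\gamma,1/3\}})$. After $J$ blocks the residual $w$ has norm $O(d^{2/3})$. Then $\norm w^4/m^3\to0$, and \eqref{eq:second} applied to the last block completes the proof.
\end{proof}

\end{document}
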